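# Global Optimality of Junction Tree Mean Field Approximations with Weak Omitted Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised mean field theory fits a junction tree distribution to a discrete target by minimising a non-convex Kullback-Leibler divergence. We give conditions under which it finds the global optimum, on any junction tree of width $k$. The potentials that fit into the clusters must satisfy a mixing condition, which allows chains of any fixed coupling strength. The omitted potentials may form any graph, but their strength $\beta$ per variable must be at most $c/(k+1)$, where $c$ depends only on the mixing constants. The optimum is then unique. Decreasing sweeps of the directed mean field equations, started from the copied potentials, converge to it at a geometric rate that is independent of the number of variables. A fixed point that satisfies Dobrushin's condition with a fixed margin is globally optimal up to $\beta$ of order $1/\sqrt{k}$. This order is sharp: beyond it, the optimum can be a noisy parity code. For every $k\ge3$ and $\beta>1/\sqrt{k-1}$, optimisation to within a small constant per variable is NP-hard, even for Boltzmann machines with arbitrarily weak retained weights.

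## 1 INTRODUCTION

Structured variational methods replace an intractable distribution $P$ by a tractable distribution $Q$ that keeps some of its dependencies (Saul and Jordan, 1996). Wiegerinck (2000) gave a general form of this idea, in which $Q$ has adaptive potentials on the overlapping clusters of a junction tree. His generalised mean field equations decrease the Kullback-Leibler (KL) divergence $D(Q,P)$ at each step. He showed that if every potential of $P$ fits into a cluster, one sweep in decreasing order gives $Q=P$. The method was developed further by Xing et al. (2003), Geiger et al. (2006) and Bouchard-Côté and Jordan (2009).

The method is intended for targets that do not fit. For these the objective is non-convex, and it is not clear whether the iteration returns the best approximation that the structure allows. Global guarantees are known mainly for factorised approximations. They cover Ising models at high temperature (Jain et al., 2018), ferromagnets (Koehler, 2019), log-concave targets (Lacker et al., 2022; Arnese and Lacker, 2024) and weakly dependent blocks (Bhattacharya et al., 2023). The last of these uses a contraction in KL-divergence and is closest to our argument. Sheng et al. (2025) treat star-shaped approximations of log-concave targets. To our knowledge, no such guarantee has been given for general junction trees.

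In this paper we extend Wiegerinck's global convergence result to targets with omitted potentials. Let $k$ be the width of the junction tree and $\beta$ the omitted strength per variable. If the retained part of $P$ mixes and $\beta(k+1)$ is small, his directed iteration, started from the retained part, converges geometrically to the unique global optimum. This holds although the same equations can have poor fixed points.

Some dependence on the width is unavoidable. Overlapping clusters can use an erasure code to transmit correlations along edges that they do not contain. This can pay off once $\beta^2(k+1)>1$, and at the same scale the optimisation becomes NP-hard. We do not determine whether global convergence persists between the orders $1/k$ and $1/\sqrt k$.

Section 2 fixes the setting and section 3 gives the mixing conditions. In section 4 we prove global convergence and a certificate of global optimality. Section 5 describes the parity solutions, and section 6 proves hardness.

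## 2 VARIATIONAL SETTING

### 2.1 APPROXIMATING DISTRIBUTIONS

The variables $x_1,\dots,x_n$ have finite domains. Fix a junction tree with clusters of at most $k+1$ variables, $k\ge1$. After renumbering, the distributions that factorise over it are

$$Q(x)=\prod_i Q_i(x_i|x_{\pi_i}),\qquad \pi_i\subset\{1,\dots,i-1\},\quad |\pi_i|\le k .$$

We call this class $\mathcal Q$, and allow zero probabilities. The clusters $c_i=\pi_i\cup\{i\}$ have the running intersection property: if $\pi_i$ is not empty, then $\pi_i\subset c_{\max\pi_i}$.

Linking each $i$ to $\max\pi_i$ gives a rooted forest. Let $T_i$ consist of $i$ and its descendants. By induction, $\pi_j$ consists of ancestors of $j$, and $\pi_j\subset T_i\cup\pi_i$ for $j\in T_i$. This gives two facts about any positive $Q\in\mathcal Q$.

**(a)** Given $x_{\le i}$, the variables in $T_i$ are independent of the others. The law of the former depends only on $x_{c_i}$. The law of the latter does not depend on $x_i$.

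**(b)** If $f$ is a sum of functions of single clusters, then $\langle f|x_{\le i}\rangle_Q-\langle f|x_{<i}\rangle_Q$ depends only on $x_{c_i}$.

Here $\langle\,\cdot\,|\,\cdot\,\rangle_Q$ is a conditional average under $Q$.

### 2.2 TARGET DISTRIBUTIONS

The target is positive and has the form

$$P(x)\propto\exp\big(\psi_0(x)+V(x)\big),\qquad V=\sum_\alpha\psi_\alpha(x_{d_\alpha}).$$

The *retained* part $\psi_0$ is a sum of functions of single clusters. The distribution with copied potentials is $P_0\propto e^{\psi_0}$. The *omitted* potentials $\psi_\alpha$ have arbitrary scopes with $|d_\alpha|\ge2$. With $s_\alpha=\max|\psi_\alpha|$, their strength is

$$\beta=\max_u\sum_{\alpha:\,u\in d_\alpha}(|d_\alpha|-1)^2s_\alpha .$$

For a Boltzmann machine with $\pm1$ units, $\beta$ is the largest total absolute weight omitted at one unit.

### 2.3 SWEEPS

Minimising $D(Q,P)=\langle\log Q/P\rangle_Q$ over one table gives the directed mean field equation (Wiegerinck, 2000),

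$$Q_i(x_i|x_{\pi_i})\ \propto\ \exp\Big\langle\log P-\sum_{j\ne i}\log Q_j\ \Big|\ x_{c_i}\Big\rangle_Q. \tag{1}$$

A *sweep* applies (1) for $i=n,n-1,\dots,1$, always using the latest tables. It preserves positivity. By junction tree propagation, it takes a number of arithmetic operations polynomial in the total size of the tables of $P$ and $Q$.

## 3 MIXING CONDITIONS

Let $\delta_uf$ be the largest change in $f$ when only $x_u$ changes. Let $\delta f$ be the row vector of these numbers. For $u\ne j$, let $\Gamma_{uj}(f)$ be one quarter of the largest absolute mixed second difference of $f$ in $x_u$ and $x_j$, and let $\Gamma_{uu}=0$. Put

$$\gamma(f)=\max_u\sum_j\Gamma_{uj}(f).$$

For a Boltzmann machine, $\Gamma_{uj}(\log P)=|w_{uj}|$. We refer to $\gamma(\log Q)<1$ as Dobrushin's condition.

We write $\|\cdot\|$ for half the $\ell_1$ norm. Two distributions whose log ratio has oscillation $r$ are at distance at most $\tanh(r/4)\le r/4$. For distributions $\nu$ and $\mu$, with $\mu$ positive, put

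$$b_j(\nu,\mu)=\big\langle\,\|\nu(x_j|\text{rest})-\mu(x_j|\text{rest})\|\,\big\rangle_\nu .$$

*Definition.* Let $\chi\ge1$. A positive $Q$ is **$\chi$-regular** if there is a nonnegative matrix $A$, with row and column sums at most $\chi$, such that the following hold for every set $S$. First, for all $f$ and $j\in S$,

$$\delta_j\langle f|x_S\rangle_Q\le(\delta f\,A)_j . \tag{2}$$

Second, for every value of $x_S$, and all functions $f$ and distributions $\nu$ of the remaining variables,

$$\big|\langle f\rangle_\nu-\langle f|x_S\rangle_Q\big|\le\sum_{j\notin S}(\delta f\,A)_j\;b_j\big(\nu,Q(\cdot|x_S)\big). \tag{3}$$

For $0<\eta\le1$, $P_0$ is **$(\chi,\eta)$-stable** if every distribution proportional to $e^{\psi_0+\phi}$, with $\max_u\delta_u\phi\le\eta$ and $\gamma(\phi)\le\eta$, is $\chi$-regular.

These properties follow from a standard *block condition*. Take a family of blocks $B$ of at most $L$ variables, with repetitions allowed, such that each variable lies in exactly $m$ blocks. Suppose that there are nonnegative matrices $C^B$ such that, for all $B'\subset B$, $j\notin B$ and functions $f$ of $x_{B'}$,

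$$\delta_j\langle f|x_{\text{outside }B'}\rangle_Q\le(\delta f\,C^B)_j .$$

The condition is that $C=\frac1m\sum_BC^B$ has row and column sums at most some $\vartheta<1$.

**Proposition 1.** *(i) If $\gamma(\log Q)<1$, then $Q$ is $\chi$-regular with $\chi=1/(1-\gamma(\log Q))$. (ii) If $P_0$ satisfies the block condition, it is $(\chi,\eta)$-stable with constants that depend only on $L$, $\vartheta$ and $\gamma(\psi_0)$.*

This is a version of the classical comparison theorems (Dobrushin, 1970; Föllmer, 1982; Rebeschini and van Handel, 2014). We include a proof of the form that we need.

*Proof.* Let $Q$ satisfy the block condition, and write $\Gamma=\Gamma(\log Q)$ and $\gamma=\gamma(\log Q)$. Fix $x_S$. Let $K$ be the kernel that picks one of the $N$ blocks uniformly and resamples $B\setminus S$ from $Q$. Then

$$\delta(Kf)\le\delta f\,\big[(1-\tfrac mN)I+\tfrac mNC\big].$$

So $K^tf\to\langle f|x_S\rangle_Q$ and $\sum_t\delta(K^tf)\le\frac Nm\,\delta f\,(I-C)^{-1}$. For any $g$,

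$$|\langle g-Kg\rangle_\nu|\le\frac1N\sum_Bb_B\sum_{u\in B}\delta_ug,$$

where $b_B$ is defined like $b_j$, using the joint conditional law of $x_{B\setminus S}$.

Fix the variables outside $B\setminus S$. One scan of single-site updates through this set dominates $1/\lambda$ times a fixed distribution, where $\lambda=e^{4L\gamma}$. It therefore contracts distances by $1-1/\lambda$. On average it moves the conditional law of $\nu$ by at most $\sum_{j\in B\setminus S}b_j$. Hence $b_B\le\lambda\sum_{j\in B\setminus S}b_j$.

Summing over $g=K^tf$ gives (3) with $A=\lambda(I-C)^{-1}W$. Here $W_{uj}$ is $1/m$ times the number of blocks that contain $u$ and $j$, so its row and column sums are at most $L$.

Now take for $\nu$ the conditional law of $Q$ after changing $x_j$, $j\in S$. Then $b_u\le\Gamma_{uj}$, and (2) follows with the matrix $I+A\Gamma$. The entrywise maximum of the two matrices serves for both inequalities. For single-site blocks we can take $C=\Gamma$ and $\lambda=1$. Both matrices are then $(I-\Gamma)^{-1}$, which proves (i).

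For (ii), it remains to show that the block condition survives the perturbation $\phi$. Take $\eta\le1/L$. Let $p,\tilde p$ be the $P_0$-laws of $x_{B'}$ under two outside configurations that differ at $j$. Let $ph,\tilde p\tilde h$ be the perturbed laws. Then

$$(ph-\tilde p\tilde h)-(p-\tilde p)=(p-\tilde p)(h-1)+\tilde p(h-\tilde h).$$

We have $|h-1|=O(L\eta)$ and $\|p-\tilde p\|\le\sum_{u\in B}\Gamma_{uj}(\psi_0)$. The oscillation of $\log(h/\tilde h)$ is at most $4\sum_{u\in B}\Gamma_{uj}(\phi)$. The $\tilde p$-means of $h$ and $\tilde h$ differ by $O(L\eta\|p-\tilde p\|)$. So the displayed measure has norm

$$O\Big(\sum_{u\in B}\big[\Gamma_{uj}(\phi)+L\eta\,\Gamma_{uj}(\psi_0)\big]\Big).$$

Adding this amount to $C^B_{uj}$ for each $u\in B$ gives valid matrices for the perturbed distribution. The row and column sums of $C$ grow by $O\big(L\eta(1+L\gamma(\psi_0))\big)$, which is below $(1-\vartheta)/2$ for small $\eta$. ∎

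Two examples are useful. If $\gamma(\psi_0)=a<1$, part (i) gives stability with $\chi=2/(1-a)$ and $\eta=(1-a)/2$.

Next, let $P_0$ consist of independent Markov chains, as for the retained part of a coupled hidden Markov model. As blocks, take the nonempty intersections of each chain with all integer intervals of length $L$, so that $m=L$. Sequential coupling passes a disagreement to the next site with probability at most $\theta=\tanh\gamma(\psi_0)$. Thus $C_{uj}\le\theta^{|u-j|}/L$, and the block condition holds for $L>2/(1-\theta)$. Chains are therefore stable at every finite coupling strength, with constants independent of their lengths.

## 4 GLOBAL CONVERGENCE

Throughout, put

$$\kappa=2\beta\chi^3\sqrt{k+1}.$$

**Theorem 1.** *Let $P_0$ be $(\chi,\eta)$-stable, and let*

$$\beta\le\frac{\eta}{50(k+1)\chi^3}. \tag{4}$$

*Then $D(\cdot,P)$ has a unique minimiser $Q^*$ in $\mathcal Q$. Let $Q^t$ be the result of $t\ge1$ sweeps from a $\chi$-regular $Q^0\in\mathcal Q$, such as $P_0$ or the uniform distribution. Then*

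$$D(Q^*,Q^t)\le\kappa^{2t}D(Q^*,Q^0),$$
$$D(Q^t,P)-D(Q^*,P)\le\tfrac14\kappa^{2t}D(Q^*,Q^0).$$

*Here $\kappa^2\le1/1250$ and $D(Q^*,P_0)\le\beta n$.*

So $O(\log(n/\epsilon))$ sweeps from $P_0$ reach the global optimum to within $\epsilon$. For $\beta=0$ we recover convergence in one sweep.

The next result needs no assumption on $P_0$, and applies however the fixed point was found.

**Theorem 2.** *Let $Q\in\mathcal Q$ be a $\chi$-regular solution of (1). Then for all $\hat Q\in\mathcal Q$,*

$$D(\hat Q,P)-D(Q,P)\ge(1-\kappa)D(\hat Q,Q).$$

*If $\kappa<1$, then $Q$ is the unique global optimum.*

By Proposition 1, it suffices to check $2\beta\sqrt{k+1}<(1-\gamma(\log Q))^3$. A bound on $\gamma(\log Q)$ can be read from the tables of $Q$.

### 4.1 THE RESULT OF ONE SWEEP

Let a sweep take a positive $Q$ to $Q'$. Define

$$G_i(x_{\le i})=\langle V|x_{\le i}\rangle_{Q'},\qquad \tau_i(y,x_{\pi_i})=\big\langle G_i(x_{<i},y)\,\big|\,x_{\pi_i}\big\rangle_Q,$$

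$$\rho_i(x_{c_i})=\tau_i(x_i,x_{\pi_i})-\sum_yQ'_i(y|x_{\pi_i})\,\tau_i(y,x_{\pi_i}).$$

**Lemma 1.** $\log Q'=\psi_0+\sum_i\rho_i+\text{constant}$.

*Proof.* Put $f=\psi_0-\log Q'$ and $f_i=\langle f|x_{\le i}\rangle_{Q'}-\langle f|x_{<i}\rangle_{Q'}$. When table $i$ is updated, the later tables are new and the earlier ones are old. So (1) says that averaging $\langle V+f|x_{\le i}\rangle_{Q'}$ over $Q(x_{<i}|x_{\pi_i})$ gives a function that does not depend on $x_i$.

By (b), this means that $\tau_i+f_i$ does not depend on $x_i$. Since $f_i$ has mean zero under $Q'_i$, we get $f_i=-\rho_i$. Now sum over $i$. ∎

### 4.2 COMPARISON WITH ANY OTHER APPROXIMATION

In the next lemma, the competitor $\hat Q$ need not be regular, positive or close to $Q$. This is what makes the conclusions global.

**Lemma 2.** *If $Q$ and $Q'$ are $\chi$-regular, then for all $\hat Q\in\mathcal Q$,*

$$D(\hat Q,P)-D(Q',P)\ \ge\ D(\hat Q,Q')-\kappa\sqrt{D(\hat Q,Q')\,D(\hat Q,Q)}. \tag{5}$$

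*Proof.* Let $A$ and $A'$ be the matrices for $Q$ and $Q'$. By Lemma 1, the left side of (5) is $D(\hat Q,Q')-R$, where

$$R=\sum_i\langle G_i-G_{i-1}-\rho_i\rangle_{\hat Q}.$$

Put

$$g_i(x_{<i})=\sum_y(\hat Q_i-Q'_i)(y|x_{\pi_i})\,G_i(x_{<i},y),\qquad \epsilon_i(x_{\pi_i})=\|\hat Q_i-Q'_i\|.$$

Summing out $x_i$ in the $i$th term gives

$$R=\sum_i\Big\langle\,\langle g_i|x_{\pi_i}\rangle_{\hat Q}-\langle g_i|x_{\pi_i}\rangle_Q\Big\rangle_{\hat Q}. \tag{6}$$

We first bound $\delta_jg_i$ for $j<i$, $j\notin\pi_i$. By (a), the contribution of $\psi_\alpha$ to $G_i$ is a bilinear form $\Psi(\mu,\nu)=\sum\psi_\alpha\,\mu\,\nu$. Here $\nu$ is the conditional law of the variables in $d_\alpha\cap T_i$, and $\mu$ is that of the variables in $d_\alpha\setminus T_i$. For signed measures,

$$|\Psi(\mu,\nu)|\le4s_\alpha\|\mu\|\,\|\nu\|. \tag{7}$$

Only $\nu$ depends on $x_i$, and only $\mu$ depends on $x_j$. Applying (2) to indicator functions, the mixed difference of this contribution is at most

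$$4s_\alpha\sum_{v\in d_\alpha\cap T_i}A'_{vi}\sum_{u\in d_\alpha\setminus T_i}A'_{uj}.$$

Let $J_{vu}=\sum_{\alpha:\,u,v\in d_\alpha}s_\alpha$ for $u\ne v$, and $J_{uu}=0$. This symmetric matrix has row sums at most $\beta$. We obtain

$$\delta_jg_i\le4\epsilon_i\,(A'^{\top}JA')_{ij}$$

at each fixed value of $x_{\pi_i}$.

Now apply (3) to each term of (6), with $S=\pi_i$. Writing $e_j=\|\hat Q(x_j|\text{rest})-Q(x_j|\text{rest})\|$,

$$R\le4\sum_{i,j}(A'^{\top}JA'A)_{ij}\,\langle\epsilon_ie_j\rangle_{\hat Q}.$$

The matrix has row and column sums at most $\beta\chi^3$, and hence operator norm at most $\beta\chi^3$. By Cauchy-Schwarz,

$$R\le4\beta\chi^3\Big(\sum_i\langle\epsilon_i^2\rangle_{\hat Q}\Big)^{1/2}\Big(\sum_j\langle e_j^2\rangle_{\hat Q}\Big)^{1/2}.$$

By Pinsker's inequality and the chain rule, the first sum is at most $\frac12D(\hat Q,Q')$.

For the second sum, colour the variables greedily with $k+1$ colours, so that no cluster repeats a colour. Given the other colours, the variables of one colour are independent under both $\hat Q$ and $Q$. Their conditional KL-divergences therefore add up to at most $D(\hat Q,Q)$. By Pinsker's inequality, the second sum is at most $\frac{k+1}2D(\hat Q,Q)$. This proves (5). ∎

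### 4.3 SWEEPS PRESERVE REGULARITY

An omitted potential can affect every table along a long path in the junction tree. We use summation by parts to obtain a bound that is independent of the length of this path.

**Lemma 3.** *If $Q$ and $Q'$ are $\chi$-regular, then $\phi=\sum_i\rho_i$ satisfies*

$$\max_z\delta_z\phi\le96\beta\chi^3,\qquad\gamma(\phi)\le48(k+1)\beta\chi^3 .$$

*Proof.* For given $Q$ and $Q'$, $\phi$ is linear in $V$. Consider one potential, with scope $d$, size $r=|d|$ and bound $s$. Put

$$a_j=\sum_{u\in d}A'_{uj},\qquad\bar a_j=\sum_{u\in d}(A'A)_{uj},$$

so that $\sum_ja_j\le r\chi$ and $\sum_j\bar a_j\le r\chi^2$.

The potential contributes to $\rho_i$ only if $d\cap T_i$ is nonempty. These intersections are nested or disjoint, so there are at most $2r-1$ distinct ones. The indices with a given intersection $d'$ form a downward path $i_1<\dots<i_m$ in the forest.

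Fix such a path. Let $\nu_j$ and $\mu_j$ be the $Q'$-laws of $x_{d'}$ and $x_{d\setminus d'}$ given $x_{\le j}$. For $1\le t\le m$, put

$$N_t=\nu_{i_t},\qquad M_t=\langle\mu_{i_t-1}\,|\,x_{\pi_{i_t}}\rangle_Q,$$

and put $N_0=\nu_{i_1-1}$ and $M_0=M_{m+1}=0$. By (a) and running intersection, $\nu_{i_t-1}=N_{t-1}$. So the path contributes

$$\Phi=\sum_{t=1}^m\Psi(M_t,N_t-N_{t-1}).$$

We need the total variation of both sequences. By (2), $\|N_t-N_{t-1}\|\le a_{i_t}$, so

$$\sum_t\max_x\|N_t-N_{t-1}\|\le r\chi. \tag{8}$$

For $1\le t<m$, write $\pi=\pi_{i_t}$ and $\pi^+=\pi_{i_{t+1}}\subset\pi\cup\{i_t\}$. Under $Q$, $x_{i_t}$ is independent of the earlier variables given $x_\pi$. Therefore

$$M_{t+1}-M_t=\langle\mu_{i_{t+1}-1}-\mu_{i_t-1}|x_{\pi^+}\rangle_Q+\big(\langle M_t|x_{\pi^+}\rangle_Q-M_t\big).$$

The first term has norm at most $\sum_{i_t\le j<i_{t+1}}a_j$. By two applications of (2), changing $x_j$ changes $M_t$ by at most $\bar a_j$. So the second term has norm at most $\sum_{j\in\pi\setminus\pi^+}\bar a_j$. A variable that leaves the parent set never returns along the path. Including the two end terms,

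$$\sum_{t=0}^m\max_x\|M_{t+1}-M_t\|\le1+r\chi+r\chi^2\le3r\chi^2. \tag{9}$$

Now change $x_z$ from one fixed value to another. Let a tilde denote the changed quantity and $\Delta$ the difference. Summation by parts gives

$$\Delta\Phi=\sum_{t=1}^m\Psi(\Delta M_t,\tilde N_t-\tilde N_{t-1})+\sum_{t=0}^m\Psi(M_t-M_{t+1},\Delta N_t).$$

Each summand is a function of a single cluster. Also $\|\Delta M_t\|\le\bar a_z$ and $\|\Delta N_t\|\le a_z$. By (7)–(9), the summands have uniform absolute bounds that add up to at most $4sr(\chi\bar a_z+3\chi^2a_z)$.

Sum over paths and potentials, using $r(2r-1)\le6(r-1)^2$. The total is at most

$$24\big(\chi\cdot\beta\chi^2+3\chi^2\cdot\beta\chi\big)=96\beta\chi^3 .$$

This bounds $\delta_z\phi$. Each summand depends on at most $k+1$ variables, and a second difference at most doubles its bound. Hence $\gamma(\phi)\le\frac14\cdot2(k+1)\cdot96\beta\chi^3$. ∎

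### 4.4 PROOFS OF THE THEOREMS

Theorem 2 is Lemma 2 with $Q'=Q$.

For Theorem 1, we first show that if $Q$ is $\chi$-regular, then so is $Q'$. Replace $V$ by $\zeta V$ for $0\le\zeta\le1$, keeping $Q$ fixed. The result of the sweep is continuous in $\zeta$, and so is

$$H(\zeta)=\max\big(\max_z\delta_z\phi,\ \gamma(\phi)\big).$$

We have $H(0)=0$. Whenever $H(\zeta)\le\eta$, Lemma 1 and stability show that $Q'$ is $\chi$-regular. Lemma 3 and (4) then give $H(\zeta)\le\frac{48}{50}\eta$. So $H$ never reaches $\eta$, and $Q'$ is $\chi$-regular at $\zeta=1$. By induction, all iterates are $\chi$-regular.

A global minimiser $Q^*$ exists by compactness. Put $D_t=D(Q^*,Q^t)$. Lemma 2 gives

$$0\le D(Q^t,P)-D(Q^*,P)\le\kappa\sqrt{D_tD_{t-1}}-D_t .$$

Thus $D_t\le\kappa^2D_{t-1}$, and the right side is at most $\frac14\kappa^2D_{t-1}$. The same iterates converge to every minimiser, so the minimiser is unique. Finally, comparison with $P_0\in\mathcal Q$ gives

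$$D(Q^*,P_0)\le\langle V\rangle_{Q^*}-\langle V\rangle_{P_0}\le2\sum_\alpha s_\alpha\le\beta n .\qquad∎$$

### 4.5 THE STARTING POINT MATTERS

Poor fixed points exist for arbitrarily small $\beta$, even with $k=1$ and $\psi_0=0$. Take $\pm1$ units on a path $p_1,\dots,p_M$. Attach leaves $a_2,\dots,a_M$ to $p_1$, and leaves $b_1,\dots,b_{M-1}$ to $p_M$. Put omitted weights $w=\beta/2$ on the pairs $a_jp_j$ and $b_jp_j$.

For a sign-symmetric $Q$ with edge correlations $r_e$, equation (1) becomes

$$r_e=\tanh\Big(w\sum_{\ell\ni e}\ \prod_{f\in\ell\setminus e}r_f\Big),$$

where $\ell$ runs over the tree paths between omitted pairs. The right side is increasing in $r\ge0$.

Set $r_e=1-1/(2M)$ on the central path and $r_e=\tanh(w/2)$ on the leaf edges. Every product of central correlations is at least $1/2$, and each central edge lies on $M$ of the paths $\ell$. For large $M$ the right side is therefore at least $r_e$ on every edge. Iteration increases these values to a fixed point.

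This fixed point has $D(Q,P)\ge(\log2-\beta-o(1))M$, whereas the uniform distribution has divergence at most $\beta M$. So the uniqueness of the optimum in Theorem 1 does not extend to fixed points.

## 5 REDUNDANT STRUCTURE AND PARITY CODES

Wiegerinck (2000) suggested that structure in $Q$ that is absent from $P$ may be redundant. In the case where the two share no edge at all, we can find the range of validity of this idea up to a factor of two.

**Corollary.** *Suppose that $\psi_0$ contains only single-variable potentials, and that no cluster contains two variables of the same $d_\alpha$. If $\beta\sqrt{k+1}<1/2$, the unique optimum in $\mathcal Q$ is fully factorised.*

*Proof.* At a fully factorised $Q$, equation (1) reduces to the standard mean field equation. So the best fully factorised distribution solves (1). It is $1$-regular, and Theorem 2 applies. ∎

The conclusion can fail whenever $\beta\sqrt{k+1}>1$. Consider $m$ independent pairs of $\pm1$ units,

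$$P(x,y)\propto\exp\Big(w\sum_{u=1}^mx_uy_u\Big).$$

In $Q$, let $x=(x_1,\dots,x_m)$ be one cluster. Let the parents of $y_u$ be $x_{-u}$, that is, all of $x$ *except* $x_u$. Then $k=m-1$, $\beta=w$, and no edge of $P$ is present in $Q$.

Put $t_u=\langle x_u|x_{-u}\rangle_Q$. The optimal table for $y_u$ is proportional to $e^{wt_uy_u}$. With these tables, and with $U$ denoting a uniform distribution,

$$D(Q,P)=m\log\cosh w+D(Q_x,U)-\sum_u\langle\log\cosh wt_u\rangle_Q .$$

Define

$$h(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad F(t)=h(t)-m\log\cosh wt .$$

For each $u$, the chain rule gives $D(Q_x,U)\ge\langle h(t_u)\rangle_Q$. Averaging over $u$,

$$D(Q,P)\ge m\log\cosh w+\min_{0\le t\le1}F(t). \tag{10}$$

If $t^*$ minimises $F$, equality holds for

$$Q(x)=2^{-m}\Big(1\pm t^*\prod_ux_u\Big). \tag{11}$$

Since $F''(0)=1-mw^2$, we have $t^*>0$ when $mw^2>1$. These optima are noisy parity codes, in which each $y_u$ recovers its missing partner from the other variables.

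The gain can be large. Taking $t=1$ in (10) shows that the optimal divergence is at most $\log2$. The copied potentials give the uniform distribution, which is a fixed point of (1) with divergence $m\log\cosh w$. Hence Theorems 1 and 2 are both false with a threshold that is independent of the width.

The device is an elementary storage code (Mazumdar, 2015). Here it arises from KL minimisation for a target that contains no parity constraint.

## 6 HARDNESS AT WEAK COUPLING

The two signs in (11) give a discrete choice. Coupling many such choices makes the optimisation hard for any algorithm.

**Theorem 3.** *Fix $k\ge3$, $\beta>1/\sqrt{k-1}$ and $a>0$. There is an $\epsilon>0$ for which the following problem is NP-hard. The input is a junction tree of width $k$ and a Boltzmann machine on $n$ units, with $\gamma(\psi_0)\le a$ and omitted strength at most $\beta$. The task is to output rational tables for a $Q\in\mathcal Q$ with*

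$$D(Q,P)\le\min_{\mathcal Q}D(\cdot,P)+\epsilon n .$$

*Proof.* Take the example of section 5 with $m=k-1$ and a rational $w\in(1/\sqrt m,\beta]$. We first make the parity visible in the mean of a single unit.

Add a unit $x_0$ with parents $x_1,\dots,x_m$. For each $\sigma\in\{\pm1\}^{m+1}$ with $\prod_j\sigma_j=1$, add a unit $z_\sigma$ with parents $x_0,\dots,x_m$. Give it the retained potential $z_\sigma(b+\xi\sum_j\sigma_jx_j)$. The width is now $k$.

Optimising the tables of the $z_\sigma$ sums them out exactly, and leaves the potential

$$\sum_\sigma\log2\cosh\Big(b+\xi\sum_j\sigma_jx_j\Big).$$

This is invariant under any even number of sign changes. It therefore equals a constant plus $g\,x_0x_1\cdots x_m$. As $\xi\to0$,

$$g=2^m\xi^{m+1}\big((\log\cosh)^{(m+1)}(b)+o(1)\big).$$

Choose a rational $b$ at which this derivative is nonzero. Then choose a rational $\xi>0$ small enough that $g\ne0$ and $\gamma(\psi_0)\le a$.

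The optimal table for $x_0$ is proportional to $e^{gx_0x_1\cdots x_m}$, and it contributes only a constant to the objective. So (11) remains optimal, and gives $\langle x_0\rangle=\pm t^*\tanh g\ne0$.

Call this model a gadget. Let $\mu>0$ be the largest value of $|\langle x_0\rangle|$ among its optima. After the $z_\sigma$ have been summed out, flipping $x_0,x_1,y_1$ is a symmetry. So both $\mu$ and $-\mu$ are attained. Fix a rational $\bar\mu>\mu$. By compactness, there is a $c>0$ such that every gadget distribution with $|\langle x_0\rangle|\ge\bar\mu$ exceeds the optimal divergence by at least $c$.

We reduce from maximum cut on cubic graphs, which is NP-hard to approximate within some constant factor (Alimonti and Kann, 2000). Given a cubic graph on $N$ vertices, take one gadget per vertex, with empty separators between gadgets. For each edge, put an omitted weight $-\lambda$ between the two units $x_0$. Here $\lambda>0$ is rational and $3\lambda\le\min(c,\beta)$.

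The gadgets are independent under every $Q\in\mathcal Q$. Let $v_p$ be the mean of $x_0$ in gadget $p$, and let $E_p\ge0$ be its excess divergence. Then

$$D(Q,P)=C_0+\sum_pE_p+\lambda\sum_{pq}v_pv_q,$$

where $C_0$ does not depend on $Q$ and the last sum is over edges. Let

$$\mathrm{OPT}=\min_{s\in\{\pm1\}^N}\sum_{pq}s_ps_q\ \in[-3N/2,0].$$

The minimum divergence is at most $C_0+\lambda\mu^2\,\mathrm{OPT}$.

Given an $\epsilon n$-optimal $Q$, compute the $v_p$ and clip them to values $\bar v_p\in[-\bar\mu,\bar\mu]$. Clipping one mean changes the coupling term by at most $3\lambda\le c$, which is covered by $E_p$. Hence

$$\sum_{pq}\bar v_p\bar v_q\le\mu^2\,\mathrm{OPT}+\epsilon n/\lambda .$$

The left side is affine in each coordinate. We can therefore round the coordinates one at a time to $\pm\bar\mu$ without increasing it. This gives signs $s_p$ with

$$\sum_{pq}s_ps_q\le\mathrm{OPT}+\frac{3N}2\Big(1-\frac{\mu^2}{\bar\mu^2}\Big)+\frac{\epsilon n}{\lambda\bar\mu^2}.$$

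The ratio $n/N$ is a constant. Choose $\bar\mu$ close to $\mu$, then $\lambda$, and then $\epsilon$, all independently of the graph. The resulting cut is within an arbitrarily small multiple of $N$ of the maximum. The maximum is at least $3N/4$, which completes the reduction. ∎

When $a+\beta<1$, these targets satisfy Dobrushin's condition, so Gibbs sampling mixes rapidly on them. The hardness comes from the variational family.

## 7 DISCUSSION

We have shown that exact convergence on junction trees persists, as geometric convergence to the best approximation, when a mixing tractable model is perturbed by weak omitted potentials. The guarantee depends on the junction tree only through its width. Copied potentials are a valid starting point for the fully adaptive iteration, which could otherwise be trapped.

We have also shown that more structure has a cost beyond larger tables. At omitted strengths of order $1/\sqrt k$, adaptive potentials can gain by forming codes. At the same scale, finding the best potentials for a given structure becomes NP-hard.

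One gap remains. The comparison in Lemma 2 has the sharp order $1/\sqrt k$, but we proved that sweeps stay regular only up to order $1/k$. Whether global convergence holds between these orders is open. Our results also concern optimisation within a given class. They do not say which structure to choose, or that its best member is accurate.
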